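# GENERIC LINEAR CONVERGENCE TO LOCAL MINIMIZERS FOR SMOOTH COERCIVE DISTRIBUTED OPTIMIZATION OVER UNBALANCED GRAPHS

Claude

*Autonomous unpublished manuscript*

The Push-Pull iteration with in-degree and out-degree weights converges linearly over an unbalanced graph when the local objectives are smooth and strongly convex. We keep the iteration, drop convexity, and allow any uniformly strongly connected sequence of graphs. The gradients are assumed Lipschitz, and the step size lies below an explicit bound that involves only the Lipschitz constants and the network. After almost every linear perturbation of the objective, every run either converges linearly or escapes to infinity, and escape is impossible if the perturbed objective is coercive. If the local objectives are also $C^2$, then for almost every starting point any such limit is a strict local minimizer, in every dimension and without noise in the updates. For objectives bounded below, the Polyak–Łojasiewicz inequality is necessary as well as sufficient for linear convergence with uniform constants. On a fixed graph, convex local objectives whose sum has a minimizer always give convergent iterates and an $o(1/t)$ objective error.

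Keywords: distributed optimization, unbalanced graph, Push-Pull, nonconvex optimization, saddle points, linear convergence rate

Classification: 90C26, 90C25, 68W15

## 1. INTRODUCTION

In networked estimation, control and learning, agents often have to minimize a sum of private functions by exchanging messages with their neighbors. When doubly stochastic weights are available, gradient tracking solves smooth strongly convex problems at a linear rate [13, 16]. On undirected graphs, metric subregularity can replace strong convexity [10].

Unbalanced graphs need a different construction. Push-DIGing [13] corrects the imbalance with an extra variable. The AB or Push-Pull method [15, 20] avoids that variable by combining a row stochastic and a column stochastic matrix. Cheng and Liang [3] studied this iteration with degree-based weights and related it to surplus consensus [2]. Their main result, Theorem 3.11, states linear convergence on a fixed graph when every local objective is smooth and strongly convex. Its step-size bound tends to zero with the strong convexity constants, and the removal of strong convexity is left there as future work. Linear rates for strongly convex problems are also known on time-varying graphs [12, 17] and, in accelerated form, for a Push-DIGing variant [19].

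Less is known without convexity. Zhang and You [21] proved that the Polyak–Łojasiewicz (PL) inequality suffices for an asynchronous Push-Pull method. Stationarity bounds appear in [9], and in [11] for time-varying graphs, but they do not exclude saddle points. The closest work is that of Daneshmand, Scutari and Kungurtsev [4]. On a fixed graph, they obtain rates under the Kurdyka–Łojasiewicz property and prove almost sure avoidance of strict saddles. Their avoidance theorem uses nonsingular weight matrices and a randomly initialized tracker, and it needs either symmetric weights or a scalar decision variable.

We analyze the unchanged iteration on uniformly strongly connected graph sequences, with Lipschitz gradients and an explicit small step size. Our contributions are the following.

- Firstly, for $C^2$ local objectives we prove avoidance of strict saddles in every dimension, with the standard initialization of the tracker. For coercive objectives with nondegenerate critical points, this gives linear convergence to a strict local minimizer from almost every starting point. Nondegeneracy holds after almost every linear perturbation.
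- Secondly, for objectives bounded below, we show that linear convergence with uniform constants is equivalent to the PL inequality.
- Thirdly, on a fixed graph with convex local objectives and a minimizer, we prove convergence of the iterates and an $o(1/t)$ error without any growth condition.

To our knowledge, the avoidance theorem, the necessity of the PL inequality and the third result are new for this iteration. We do not claim an accelerated rate.

Section 2 sets up the network and the problem. Section 3 states and proves the results, with the proofs of the lemmas in the Appendix. Section 4 works out two examples, and Section 5 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section collects the notation and the two standing assumptions.

### 2.1. Basic notation and notions

The Euclidean norm and its operator norm are both written $\|\cdot\|$. Vectors $x_1,\dots,x_n\in\mathbb R^m$ are stacked as the rows of $\mathbf x\in\mathbb R^{n\times m}$, and
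$$|\mathbf x|_\infty=\max_i\|x_i\|,\qquad |\mathbf x|_1=\sum_i\|x_i\|.$$
For $v\in\mathbb R^n$ and $a\in\mathbb R^m$, we write $v^\top\mathbf x=\sum_iv_ix_i$, and $va$ is the matrix with rows $v_ia$. The all-ones vector is $\mathbf 1$.

For $M\in\mathbb R^{n\times n}$, $\|M\|_\infty$ and $\|M\|_1$ are the largest absolute row sum and column sum. Thus $|M\mathbf x|_p\le\|M\|_p|\mathbf x|_p$ for $p=1,\infty$. A function is *coercive* if its sublevel sets are bounded. "Almost every" refers to Lebesgue measure.

### 2.2. Graph theory

At time $t$, the $n\ge2$ agents communicate over a directed graph $\mathcal G_t$. The sequence of graphs does not depend on the iterates. The in-degree and out-degree of agent $i$ are $d^i_{\rm in}(t)$ and $d^i_{\rm out}(t)$.

**Assumption 1.** There is an integer $B$ such that the union of any $B$ consecutive graphs is strongly connected.

Fix $\rho\in(0,1)$. Whenever $j\ne i$ sends to $i$ at time $t$, put
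$$[\Phi_t]_{ij}=\frac{\rho}{d^i_{\rm in}(t)},\qquad [\Psi_t]_{ij}=\frac1{d^j_{\rm out}(t)+1}.\tag{1}$$
All other off-diagonal entries are zero. The diagonal entries are chosen so that $\Phi_t$ is row stochastic and $\Psi_t$ is column stochastic. Let $\Phi_{t,s}=\Phi_{t-1}\cdots\Phi_s$ and $\Phi_{s,s}=I$, and define $\Psi_{t,s}$ likewise. The following lemma is a standard mixing estimate.

**Lemma 2.1.** Under Assumption 1 there are $\tau\ge4$ and probability vectors $\pi_t,v_t$ such that $\pi_{t+1}^\top\Phi_t=\pi_t^\top$, $\Psi_tv_t=v_{t+1}$ and, with $\lambda=1-1/\tau$,
$$\|\Phi_{t,s}-\mathbf 1\pi_s^\top\|_\infty\le4\lambda^{2(t-s)},\qquad\|\Psi_{t,s}-v_t\mathbf 1^\top\|_1\le4\lambda^{2(t-s)}\qquad(t\ge s).\tag{2}$$
The numbers $\vartheta_t=\pi_{t+1}^\top v_t\le 1$ are bounded away from zero. For a fixed graph, $\pi_t$ and $v_t$ can be taken constant.

We shall use the constants
$$\vartheta=\inf_t\vartheta_t,\qquad\chi=\sup_t\frac{\max_i[\pi_{t+1}]_i}{\vartheta_t}\in[1,1/\vartheta],\qquad\zeta=1-\frac1{2\tau},\qquad\omega=1-\frac1{4\tau}.\tag{3}$$
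Note that $\lambda<\zeta<\omega<1$. The weights enter the analysis only through Lemma 2.1.

### 2.3. Problem formulation

Agent $i$ knows $f_i$, and the network considers
$$\min_{x\in\mathbb R^m}f(x):=\sum_{i=1}^nf_i(x).\tag{4}$$

**Assumption 2.** Each $f_i$ is differentiable, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.

Let $L=\sum_iL_i$, and let $\nabla F(\mathbf x)$ have rows $\nabla f_i(x_i)$. Then $|\nabla F(\mathbf x)-\nabla F(\mathbf x')|_1\le L|\mathbf x-\mathbf x'|_\infty$.

When $f^*=\inf f$ is finite, the *PL inequality* with constant $\mu\in(0,L]$ is
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x.\tag{5}$$
If each $f_i$ is $\mu_i$-strongly convex, as in [3], then (5) holds with $\mu=\sum_i\mu_i$.

### 2.4. Nondegenerate critical points

A critical point $x^*$ of $f$ is *nondegenerate* if $\nabla f$ is differentiable at $x^*$ with an invertible derivative. The smallest singular value of that derivative is denoted by $\mu(x^*)$. We call $f$ *Morse* if all its critical points are nondegenerate. The next lemma is the classical Sard argument for Lipschitz maps; see [5] for a convex counterpart.

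**Lemma 2.2.** If $\nabla f$ is locally Lipschitz, then $f-\langle c,\cdot\rangle$ is Morse for almost every $c\in\mathbb R^m$.

## 3. MAIN RESULTS

We recall the algorithm, explain where earlier arguments stop, and then carry out the analysis.

### 3.1. Distributed algorithm

**Algorithm 1** ([3, 15, 20])

*Initialization:* choose $\mathbf x^0$ and set $\mathbf g^0=-\nabla F(\mathbf x^0)$.

*Update:* with $\mathbf u^t=\nabla F(\mathbf x^t)$,
$$\mathbf x^{t+1}=\Phi_t\mathbf x^t+\alpha\mathbf g^t,\qquad\mathbf g^{t+1}=\Psi_t\mathbf g^t-\mathbf u^{t+1}+\mathbf u^t.\tag{6}$$

A sequence generated in this way is called a *run*. It *converges to* $x^*$ if $x_i^t\to x^*$ for all $i$. Unless stated otherwise, Assumptions 1–2 are in force and
$$0<\alpha\le\frac1{640\chi\tau^2L},\qquad\delta:=160\chi\tau^2L\alpha\le\frac14,\qquad\gamma:=(1-2\delta)\alpha\vartheta.\tag{7}$$

A *driven sequence from time $t_0$* is any triple $(\mathbf x^t,\mathbf g^t,\mathbf u^t)_{t\ge t_0}$ that satisfies the two recursions (6) and $\mathbf 1^\top\mathbf g^{t_0}=-\mathbf 1^\top\mathbf u^{t_0}$. Here $\mathbf u^t$ need not be a gradient. Put
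$$\bar x^t=\pi_t^\top\mathbf x^t,\qquad\tilde{\mathbf x}^t=\mathbf x^t-\mathbf 1\bar x^t.$$

**Lemma 3.1.** Every driven sequence satisfies $\mathbf 1^\top\mathbf g^t=-\mathbf 1^\top\mathbf u^t$ and
$$\bar x^{t+1}=\bar x^t+\alpha\pi_{t+1}^\top\mathbf g^t,\tag{8}$$
$$|\tilde{\mathbf x}^t|_\infty\le4\lambda^{2(t-t_0)}|\tilde{\mathbf x}^{t_0}|_\infty+\alpha\sum_{s=t_0}^{t-1}4\lambda^{2(t-1-s)}|\mathbf g^s|_1,\tag{9}$$
$$|\mathbf g^t+v_t\mathbf 1^\top\mathbf u^t|_1\le4\lambda^{2(t-t_0)}|\mathbf g^{t_0}|_1+\sum_{s=t_0}^{t-1}4\lambda^{2(t-1-s)}|\mathbf u^{s+1}-\mathbf u^s|_1.\tag{10}$$

In particular, a run and the difference of two runs are driven sequences from any time.

### 3.2. Connection with other methods

With doubly stochastic weights, (6) is DIGing [13]. With $f_i(x)=\frac12\|x-x_i^0\|^2$, it is the surplus method of [2], as observed in [3].

The usual proof of saddle avoidance [4, 8] applies the center-stable manifold theorem to an iteration map that is a local diffeomorphism. Three things prevent this here. A time-varying network has no single iteration map. The matrices (1) may be singular. Finally, the prescribed states $(\mathbf x^0,-\nabla F(\mathbf x^0))$ form a null subset of the state space, so a statement about almost every state says nothing about them.

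We compare pairs of runs instead. The cone estimates used for this purpose are modeled on invariant and inertial manifold theory [7], and the countable covering step is as in [8].

### 3.3. Convergence analysis

**1) A single driven sequence.** The weighted average performs gradient descent on $f$ with relative error $\delta$, up to a prescribed envelope. The estimate holds at every iteration and uses no convexity.

**Lemma 3.2.** Consider a driven sequence from time $t_0$ and numbers $b_t$ such that, for $t\ge t_0$,
$$b_{t_0}\ge8|\mathbf g^{t_0}|_1+\frac4\alpha|\tilde{\mathbf x}^{t_0}|_\infty,\qquad b_{t+1}\ge\zeta b_t,\qquad|\mathbf u^t-\nabla F(\mathbf x^t)|_1\le\alpha Lb_t.\tag{11}$$
Let $A_t=\|\nabla f(\bar x^t)\|+b_t$. Then, for $t\ge t_0$,
$$|\mathbf g^t|_1\le2A_t,\qquad\|\bar x^{t+1}-\bar x^t\|\le2\alpha A_t,\qquad|\tilde{\mathbf x}^t|_\infty\le13\tau\alpha A_t,\tag{12}$$
$$\|\bar x^{t+1}-\bar x^t+\alpha\vartheta_t\nabla f(\bar x^t)\|\le\alpha\vartheta_t\big(\delta\|\nabla f(\bar x^t)\|+\chi b_t\big),\tag{13}$$
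$$f(\bar x^{t+1})\le f(\bar x^t)-\gamma\|\nabla f(\bar x^t)\|^2+\frac{\alpha\chi^2}\delta b_t^2.\tag{14}$$

For a run, we take $b_0=8|\mathbf g^0|_1+4|\tilde{\mathbf x}^0|_\infty/\alpha$ and $b_t=b_0\zeta^t$, unless stated otherwise. With $U=\alpha\chi^2b_0^2/\delta$, inequality (14) becomes
$$V_{t+1}\le V_t-\gamma\|\nabla f(\bar x^t)\|^2,\qquad V_t:=f(\bar x^t)+\frac{U\zeta^{2t}}{1-\zeta^2}.\tag{15}$$

**2) Limit points.**

**Lemma 3.3.** For every run, each limit point of $(\bar x^t)$ is a critical point of $f$, and $(\bar x^t)$ is bounded if $f$ is coercive. If some limit point $x^*$ is nondegenerate, then
$$\limsup_{t\to\infty}\ \max_i\|x_i^t-x^*\|^{1/t}\le1-\gamma\mu(x^*)<1.\tag{16}$$

**3) Two runs.** Fix $\mathbf x^0$. For $a\in\mathbb R^m$, let $(\mathbf x^t(a),\mathbf g^t(a))$ be the run started at $\mathbf x^0+\mathbf 1a$. When $\mathbf x^0=0$, all agents start at the common point $a$.

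**Lemma 3.4.** Let $h^t=\bar x^t(a)-\bar x^t(a')$. For all $t\ge0$,
$$|\tilde{\mathbf x}^t(a)-\tilde{\mathbf x}^t(a')|_\infty\le\|h^t\|,\qquad|\mathbf g^t(a)-\mathbf g^t(a')|_1\le26\tau L\|h^t\|,\qquad\|h^{t+1}\|\ge\omega\|h^t\|.\tag{17}$$
The map $a\mapsto\bar x^t(a)$ is a bijection of $\mathbb R^m$, and its inverse is $\omega^{-t}$-Lipschitz.

Thus the network transient decays like $\zeta^t$, while two averages approach each other no faster than $\omega^t$. The gap between these rates drives part (b) and the converse in part (c) below. When $f^*$ is finite, define the residual
$$E_t=f(\bar x^t)-f^*+|\tilde{\mathbf x}^t|_\infty^2+|\mathbf g^t|_1^2.$$

**Theorem 3.5.** Let Assumptions 1–2 and (7) hold.

**(a)** Suppose that $f$ is Morse, which is true after almost every linear perturbation. Then every run either converges to a critical point at the linear rate (16), or satisfies $\|x_i^t\|\to\infty$ for all $i$. The second case does not occur if $f$ is coercive.

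**(b)** Suppose that every $f_i$ is $C^2$. Fix $\mathbf x^0$ and $1\le k\le m$. Consider the set of $a$ for which the run from $\mathbf x^0+\mathbf 1a$ converges to a point where $\nabla^2f$ has at least $k$ negative eigenvalues. This set has Hausdorff dimension at most $m-k$.

Consequently, if $f$ is also Morse and coercive, Algorithm 1 converges at the rate (16) to a strict local minimizer for almost every common starting point, and for almost every $\mathbf x^0\in\mathbb R^{n\times m}$.

**(c)** Suppose that $f^*$ is finite. If (5) holds, then every run converges to a global minimizer $x^*$ with $\|x_i^t-x^*\|=O((1-\gamma\mu)^t)$. Moreover,
$$E_{t+s}\le C\sigma^sE_t\qquad(s,t\ge0),\tag{18}$$
where $\sigma=1-2\gamma\mu$ and $C$ is independent of the run. Conversely, if some $C$ and $\sigma\in(0,1)$ satisfy (18) for all runs from common starting points, then (5) holds for some $\mu>0$.

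**(d)** Suppose that the graph is fixed, every $f_i$ is convex, and $f$ has a minimizer. Then every run converges to a minimizer, and $f(x_i^t)-f^*=o(1/t)$ for all $i$.

**Proof.** **(a)** If $(\bar x^t)$ has a limit point, Lemma 3.3 applies. This is always the case for coercive $f$. Otherwise $\|\bar x^t\|\to\infty$. By (12),
$$|\tilde{\mathbf x}^t|_\infty\le13\tau\alpha\big(L\|\bar x^t\|+\|\nabla f(0)\|+b_0\big).$$
Since $13\tau\alpha L<1$, every $\|x_i^t\|$ tends to infinity.

**(b)** Let $x^*$ be a point where $H=\nabla^2f(x^*)$ has at least $k$ negative eigenvalues. Let $\mathcal N$ be the span of the eigenvectors with negative eigenvalues, and let $\nu$ be the smallest modulus of a negative eigenvalue. Put
$$H_i=\nabla^2f_i(x^*),\qquad q_i(h)=\tfrac12\langle h,H_ih\rangle,\qquad q=\sum_iq_i.$$
The $q_i$ satisfy Assumption 2 with the same constants $L_i$. Diagonalizing $H$ gives
$$\|Hh\|^2\ge-2\nu q(h)\qquad\text{for all }h.\tag{19}$$

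Choose $\kappa\in(0,\nu)$ and then $\eta\in(0,\kappa/2]$ so that
$$8\alpha\kappa+16\alpha^2\kappa^2\le\frac{\gamma\nu}2,\qquad\frac{4\alpha\chi^2\eta^2}\delta\le\frac{\gamma\kappa^2}2.\tag{20}$$
The quadratic form
$$\Lambda(h)=-2\nu q(h)-\kappa^2\|h\|^2$$
is positive on $\mathcal N\setminus\{0\}$.

Take an open ball $\mathcal U$ around $x^*$ on which $\|\nabla^2f_i-H_i\|\le\eta\alpha L_i/2$ for every $i$. For $t_0\ge0$, let
$$S(\mathcal U,t_0)=\{a:\ x_i^t(a)\in\mathcal U\text{ for all }i\text{ and all }t\ge t_0\}.$$
We show that this set has dimension at most $m-k$.

*Step 1: the difference of two runs follows the quadratic problem.* Let $a,a'\in S(\mathcal U,t_0)$. Write $(\mathbf x^t,\mathbf g^t,\mathbf u^t)$ for the difference of the two runs, and $h^t$ for its weighted average. By (17), $|\mathbf x^t|_\infty\le2\|h^t\|$. The choice of $\mathcal U$ therefore gives
$$\sum_i\|u_i^t-H_ix_i^t\|\le\alpha L\eta\|h^t\|\qquad(t\ge t_0).$$
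Set $C_0=208\tau L+4/\alpha$ and
$$b_t=\eta\|h^t\|+C_0\zeta^{t-t_0}\|h^{t_0}\|.$$
By (17), these numbers satisfy (11) for the objectives $q_i$. The same lemma gives
$$b_t\le\big(\eta+C_0(\zeta/\omega)^{t-t_0}\big)\|h^t\|.$$
Hence there is $t_1\ge t_0$, independent of $a$ and $a'$, such that $b_t\le2\eta\|h^t\|$ for $t\ge t_1$.

*Step 2: $\Lambda(h^{t_1})\le0$.* Suppose that $\Lambda(h^t)>0$ for some $t\ge t_1$. By (19), $b_t\le\kappa\|h^t\|\le\|Hh^t\|$. Apply (12) and (14) to the $q_i$, and use (20):
$$q(h^{t+1})\le q(h^t)-\frac\gamma2\|Hh^t\|^2,\qquad\|h^{t+1}-h^t\|\le4\alpha\|Hh^t\|.$$
It follows that
$$\Lambda(h^{t+1})-\Lambda(h^t)\ge\big(\gamma\nu-8\alpha\kappa-16\alpha^2\kappa^2\big)\|Hh^t\|^2\ge\frac{\gamma\nu}2\Lambda(h^t),$$
where the last inequality uses (19) and (20). By induction, $\Lambda(h^t)\to\infty$. This is impossible, because both averages stay in $\mathcal U$.

*Step 3: dimension.* Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. The compact set $\{h:\|h\|=1,\ \Lambda(h)\le0\}$ does not meet $\mathcal N$. So there is $C_1$ such that $\|h\|\le C_1\|\Pi h\|$ whenever $\Lambda(h)\le0$. Step 2 and Lemma 3.4 give
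$$\|a-a'\|\le C_1\omega^{-t_1}\|\Pi\bar x^{t_1}(a)-\Pi\bar x^{t_1}(a')\|\qquad\big(a,a'\in S(\mathcal U,t_0)\big).$$
Thus $S(\mathcal U,t_0)$ is a Lipschitz image of a subset of $\mathcal N^\perp$, and its dimension is at most $m-k$.

Countably many of the balls $\mathcal U$ cover all points with at least $k$ negative eigenvalues. If a run converges to such a point, its parameter $a$ lies in one of the countably many corresponding sets $S(\mathcal U,t_0)$. This proves the dimension bound.

For $k=1$, the exceptional set of $a$ is null. The exceptional set of $\mathbf x^0$ is Borel and meets every translate of $\{\mathbf 1a:a\in\mathbb R^m\}$ in a null set, so it is null by Fubini's theorem. If $f$ is Morse and coercive, every run converges linearly by (a). Outside the exceptional set, the Hessian at the limit is invertible and has no negative eigenvalue, so it is positive definite.

**(c)** Assume (5), and put $\Delta_t=f(\bar x^t)-f^*$. Apply Lemma 3.2 from time $t$ with
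$$b_{t+s}=\zeta^s\big(8|\mathbf g^t|_1+4|\tilde{\mathbf x}^t|_\infty/\alpha\big).$$
By (14),
$$\Delta_{t+s+1}\le\sigma\Delta_{t+s}+\frac{\alpha\chi^2}{\delta}b_t^2\zeta^{2s}.$$
Since $\sigma\ge1-2\alpha L\ge\omega$, we have $\sigma-\zeta^2\ge1/(4\tau)$. Therefore
$$\Delta_{t+s}\le\sigma^s\Big(\Delta_t+\frac{4\tau\alpha\chi^2}\delta b_t^2\Big).$$
Smoothness gives $\|\nabla f\|^2\le2L(f-f^*)$. Hence both $\Delta_{t+s}$ and $A_{t+s}^2$ are at most a fixed multiple of $\sigma^sE_t$, and (12) yields (18).

By (12), the increments of $\bar x^t$ and the disagreement $\tilde{\mathbf x}^t$ are $O(\sigma^{t/2})$. The run therefore converges to a minimizer at this rate, and $\sqrt\sigma\le1-\gamma\mu$.

For the converse, take $\mathbf x^0=0$ in Lemma 3.4. By (18) and (8), the sequence $\bar x^t(0)$ is bounded. Fix $z\in\mathbb R^m$. For each $t$, Lemma 3.4 provides $a_t$ with
$$\bar x^t(a_t)=z,\qquad\|a_t\|\le\omega^{-t}\|z-\bar x^t(0)\|=O(\omega^{-t}).$$
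The run from $\mathbf 1a_t$ has $b_0=8|\nabla F(\mathbf 1a_t)|_1=O(\omega^{-t})$. At time $t$ it thus satisfies
$$A_t=\|\nabla f(z)\|+O\big((\zeta/\omega)^t\big).\tag{21}$$

Along this run, (12) and smoothness give
$$A_{s+1}\le2A_s,\qquad f(\bar x^{s+1})\ge f(\bar x^s)-3\alpha A_s^2.$$
Choose $N$ with $C\sigma^N\le\frac12$. Then
$$f(z)-f^*-\alpha4^NA_t^2\le E_{t+N}\le\tfrac12E_t\le\tfrac12\big(f(z)-f^*+(169\tau^2\alpha^2+4)A_t^2\big).$$
Letting $t\to\infty$ and using (21), we obtain
$$f(z)-f^*\le\big(2\alpha4^N+169\tau^2\alpha^2+4\big)\|\nabla f(z)\|^2.$$
The constant does not depend on $z$, so (5) holds.

**(d)** Here $\Psi$, $\pi$, $v$ and $\vartheta_t=\vartheta$ are constant. Fix any minimizer $x^*$, and put
$$\mathbf w^t=\mathbf u^t-\nabla F(\mathbf 1x^*),\qquad r_t=|\mathbf w^t|_1,\qquad D_t=\sum_i\langle w_i^t,x_i^t-x^*\rangle.$$
Cocoercivity of smooth convex gradients [14, Theorem 2.1.5] and the Cauchy–Schwarz inequality give
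$$D_t\ge\sum_i\|w_i^t\|^2/L_i\ge r_t^2/L.$$

Let $\beta^\top=\pi^\top\sum_{j\ge0}(\Psi^j-v\mathbf 1^\top)$. By (2), $\|\beta^\top\mathbf y\|\le4\tau|\mathbf y|_1$ for every $\mathbf y$. Telescoping gives $\beta^\top(\Psi-I)=\vartheta\mathbf 1^\top-\pi^\top$. Define
$$\xi^t=\bar x^t+\alpha\beta^\top(\mathbf g^t+\mathbf w^t),\qquad e_t=|\mathbf x^t-\mathbf 1\xi^t|_\infty.$$
We have $\mathbf g^{t+1}+\mathbf w^{t+1}=\Psi\mathbf g^t+\mathbf w^t$ and $\mathbf 1^\top\mathbf g^t=-\mathbf 1^\top\mathbf w^t$. Together with (8), these give $\xi^{t+1}=\xi^t-\alpha\vartheta\mathbf 1^\top\mathbf w^t$. Consequently,
$$\|\xi^{t+1}-x^*\|^2\le\|\xi^t-x^*\|^2-2\alpha\vartheta(D_t-r_te_t)+\alpha^2\vartheta^2r_t^2.\tag{22}$$

Let $R_N=(\sum_{t\le N}r_t^2)^{1/2}$, and let $C'$ denote constants independent of $N$. Apply Young's convolution inequality to (10) and then to (9). The $\ell^2$ norms of $|\mathbf g^t|_1$ and $|\tilde{\mathbf x}^t|_\infty$ over $t\le N$ are at most $C'+9\tau R_N$ and $C'+36\tau^2\alpha R_N$, respectively. Since
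$$e_t\le|\tilde{\mathbf x}^t|_\infty+4\tau\alpha(|\mathbf g^t|_1+r_t),$$
the corresponding norm of $e_t$ is at most $C'+80\tau^2\alpha R_N$.

Summing (22) and using (7),
$$\frac{R_N^2}L\le\sum_{t\le N}D_t\le C'+C'R_N+\Big(80\tau^2\alpha+\frac\alpha2\Big)R_N^2\le C'+C'R_N+\frac{R_N^2}{4L}.$$
Thus $r_t$, $e_t$ and $|\tilde{\mathbf x}^t|_\infty$ are square summable, and $D_t$ is summable. By (22), $\|\xi^t-x^*\|$ converges. Since $\|\bar x^t-\xi^t\|\le e_t\to0$, the distance $\|\bar x^t-x^*\|$ converges too. This holds for every minimizer $x^*$.

Convexity and smoothness of $f_i-\langle\nabla f_i(x^*),\cdot\rangle$, summed over $i$, give
$$0\le f(\bar x^t)-f^*\le D_t+r_t|\tilde{\mathbf x}^t|_\infty+\frac L2|\tilde{\mathbf x}^t|_\infty^2.$$
The right-hand side is summable. The bounded sequence $(\bar x^t)$ therefore has a limit point that is a minimizer. Its distance to that point converges, so the whole run converges to it.

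Finally, $V_t-f^*$ is nonnegative, nonincreasing and summable, and hence is $o(1/t)$. By (12) and $\|\nabla f\|^2\le2L(f-f^*)$,
$$f(x_i^t)-f^*=O\big(f(\bar x^t)-f^*+\zeta^{2t}\big)=o(1/t).\qquad\square$$

Global Lipschitz continuity can also be dropped, if the step size may depend on a bounded set of starting points.

**Corollary 3.6.** Let Assumption 1 hold, let every $f_i$ be $C^2$, and let $f$ be coercive and Morse. Assumption 2 is not required. For every bounded $\Omega\subset\mathbb R^m$ there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$ and almost every $a\in\Omega$, the run from $\mathbf 1a$ converges linearly to a strict local minimizer.

**Proof.** Let $M=1+\sup_\Omega f$ and $K=\{f\le M\}$. Let $K'$ be the set of points within distance one of $K$. Choose a smooth compactly supported $\varphi:\mathbb R^m\to[0,1]$ that equals one near $K'$. The functions
$$\hat f_i=\varphi f_i+(1-\varphi)(M+1)/n$$
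are $C^2$ and satisfy Assumption 2. Their sum exceeds $M$ outside $K$.

For $a\in\Omega$, the number $b_0=8|\nabla F(\mathbf 1a)|_1$ is bounded independently of $\alpha$. Enlarge the Lipschitz constants until
$$\frac U{1-\zeta^2}\le\frac{\chi b_0^2}{80\tau L}\le1.$$
Under (7), inequality (15) then keeps the average of the modified run in $K$. For small $\alpha$, (12) keeps every agent in $K'$, so the modified and original runs coincide. Now apply Lemma 3.3 and the dimension bound of Theorem 3.5(b) to the $\hat f_i$. $\square$

**Remark 3.7.** Under the hypotheses of [3, Theorem 3.11], part (c) gives linear convergence for the step sizes (7), which do not depend on the $\mu_i$. The constants in (7) have not been optimized. If $f$ is only convex, a nondegenerate minimizer is unique, and $f$ is then coercive. So for almost every $c$ such that $f-\langle c,\cdot\rangle$ attains its minimum, every run on the perturbed problem converges linearly to the global minimizer. The perturbation amounts to one agent adding $c$ to its initial tracker.

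**Remark 3.8.** On fixed graphs, sufficiency in (c) is close to [21], and linear convergence to a nondegenerate critical point is close to the Kurdyka–Łojasiewicz rates of [4]. For centralized gradient descent, necessity of the PL inequality is studied in [1]. The additional difficulty here is that $\mathbf g^0$ is generally nonzero even when all agents start at a minimizer. Lemma 3.4 overcomes this by reaching any given point after the transient has died out.

## 4. ILLUSTRATIVE EXAMPLES

Both examples are analytic and hold on every network satisfying Assumption 1.

**Principal eigenvector.** Let
$$f_i(x)=\frac{\|x\|^4}{4n}-\frac12\langle x,M_ix\rangle,$$
where the $M_i$ are symmetric. Suppose that $\sum_iM_i$ has eigenvalues $\ell_1>\dots>\ell_m>0$ with unit eigenvectors $y_1,\dots,y_m$. The critical points are $0$ and $\pm\sqrt{\ell_k}\,y_k$.

The Hessian at $0$ is negative definite. At $\pm\sqrt{\ell_k}\,y_k$, its eigenvalues are $2\ell_k$ and $\ell_k-\ell_j$ for $j\ne k$. Thus $f$ is coercive and Morse, and its only local minimizers are $\pm\sqrt{\ell_1}\,y_1$. By Corollary 3.6, for small step sizes and almost every common starting point in a given bounded set, all agents converge linearly to a principal eigenvector.

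**Nondegeneracy cannot be omitted in (a).** Let $m=1$ and $f(x)=x^2/2+\cos x-1$, split in any way that satisfies Assumption 2. This function is convex and coercive, and $f(x)-cx$ is Morse exactly when $c\notin2\pi\mathbb Z$.

Take $c=0$. The only critical point is $0$, so $d_t=|\bar x^t|\to0$. Since $|f'(x)|\le|x|^3/6$, (12) gives
$$d_{t+1}\ge(1-\alpha d_t^2/3)\,d_t-2\alpha b_0\zeta^t.$$
By Lemma 3.4, at most one common starting point has $d_t=o(\omega^t)$. For any other, $\zeta^t/d_t$ is arbitrarily small at arbitrarily late times. From a suitable such time on, induction gives $d_{t+1}\ge\omega d_t$. Hence $\zeta^t/d_t\to0$ and $\liminf d_{t+1}/d_t\ge1$. Convergence is therefore sublinear from every common starting point except at most one.

## 5. CONCLUSIONS

For small step sizes and coercive Morse objectives with $C^2$ summands and Lipschitz gradients, the degree-based Push-Pull iteration converges linearly to a strict local minimizer from almost every starting point. This holds on every uniformly strongly connected sequence of directed graphs, with no change to the algorithm. For objectives bounded below, the PL inequality is exactly what linear convergence with uniform constants requires.

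The rate (16) is asymptotic and does not bound the time spent near saddle points. Bounding that time, and extending Theorem 3.5(d) to time-varying graphs, are left open.

## APPENDIX

We use the following fact repeatedly. If $0\le a_s\le\lambda^{s-t}A$ for $t_0\le s<t$, then, because $\lambda\ge3/4$,
$$\sum_{s=t_0}^{t-1}4\lambda^{2(t-1-s)}a_s\le\frac{4\tau}\lambda A\le6\tau A.\tag{23}$$

### Proof of Lemma 2.1

The diagonal entries and edge weights are bounded below by a positive constant. By Assumption 1, the set of agents reached from a given agent grows in every window of $B$ steps until it contains all agents. So all products of length $(n-1)B$ have entries bounded below by a common positive constant.

Dobrushin's coefficient is submultiplicative [18]. Hence there is an integer $\tau_0\ge1$ such that any two rows of $\Phi_{t,s}$, and any two columns of $\Psi_{t,s}$, are within $\ell^1$ distance $2\cdot2^{-\lfloor(t-s)/\tau_0\rfloor}$.

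The convex hulls of the rows of $\Phi_{t,s}$ decrease with $t$ and shrink to a point $\pi_s^\top$. Letting $t\to\infty$ in $\Phi_{t,s}=\Phi_{t,s+1}\Phi_s$ gives $\pi_s^\top=\pi_{s+1}^\top\Phi_s$.

Take a positive probability vector $v_0$, namely the Perron vector if the graph is fixed, and set $v_t=\Psi_{t,0}v_0$. Then $v_t=\Psi_{t,s}v_s$ is a convex combination of the columns of $\Psi_{t,s}$. Its entries, and hence $\vartheta_t$, are bounded away from zero. With $\tau=4\tau_0$, Bernoulli's inequality gives $\lambda^{2\tau_0}\ge\frac12$, and (2) follows. $\square$

### Proof of Lemma 2.2

By Rademacher's theorem, $\nabla f$ is differentiable outside a null set. The image of that set under the locally Lipschitz map $\nabla f$ is null. By the area formula [6], the image of the set where the derivative is singular is also null. For $c$ outside these two images, $\nabla f$ has an invertible derivative at every solution of $\nabla f(x)=c$. $\square$

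### Proof of Lemma 3.1

Column stochasticity preserves $\mathbf 1^\top(\mathbf g^t+\mathbf u^t)$, and $\pi_{t+1}^\top\Phi_t=\pi_t^\top$ gives (8). Unrolling (6),
$$\tilde{\mathbf x}^t=(\Phi_{t,t_0}-\mathbf 1\pi_{t_0}^\top)\tilde{\mathbf x}^{t_0}+\alpha\sum_{s=t_0}^{t-1}(\Phi_{t,s+1}-\mathbf 1\pi_{s+1}^\top)\mathbf g^s,$$
$$\mathbf g^t-v_t\mathbf 1^\top\mathbf g^t=(\Psi_{t,t_0}-v_t\mathbf 1^\top)\mathbf g^{t_0}-\sum_{s=t_0}^{t-1}(\Psi_{t,s+1}-v_t\mathbf 1^\top)(\mathbf u^{s+1}-\mathbf u^s).$$
Now apply (2) and $|\mathbf g^s|_\infty\le|\mathbf g^s|_1$. $\square$

### Proof of Lemma 3.2

Write $p_t=\nabla f(\bar x^t)$. Assume inductively that $|\mathbf g^s|_1\le2A_s$ for $t_0\le s<t$, which is vacuous when $t=t_0$. For these $s$, (8) gives $\|\bar x^{s+1}-\bar x^s\|\le2\alpha A_s$, and so
$$A_{s+1}\ge(\zeta-2\alpha L)A_s\ge\lambda A_s.$$
For $t_0\le r\le t$, (9), (11) and (23) then give
$$|\tilde{\mathbf x}^r|_\infty\le(12\tau+1)\alpha A_r,\qquad|\mathbf u^r-\nabla F(\mathbf 1\bar x^r)|_1\le(12\tau+2)\alpha LA_r.\tag{24}$$
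Therefore, for $t_0\le s<t$,
$$|\mathbf u^{s+1}-\mathbf u^s|_1\le2\alpha LA_s+(12\tau+2)\alpha L(A_s+A_{s+1})\le26\tau\alpha L\lambda^{s-t}A_t.$$
By (10), (11) and (23),
$$|\mathbf g^t+v_t\mathbf 1^\top\mathbf u^t|_1\le\frac{b_t}2+156\tau^2\alpha LA_t.$$
By (24), $\|\mathbf 1^\top\mathbf u^t-p_t\|\le4\tau^2\alpha LA_t$. Adding the two estimates,
$$|\mathbf g^t+v_tp_t|_1\le\frac{b_t}2+\frac\delta\chi A_t\le\frac\delta\chi\|p_t\|+b_t.\tag{25}$$
In particular $|\mathbf g^t|_1\le2A_t$. This closes the induction and proves (12).

The vector on the left of (13) equals $\alpha\pi_{t+1}^\top(\mathbf g^t+v_tp_t)$. Every entry of $\pi_{t+1}$ is at most $\chi\vartheta_t$, so (13) follows from (25).

Finally, smoothness and (13) give
$$f(\bar x^{t+1})-f(\bar x^t)\le\alpha\vartheta_t\Big[-(1-\delta)\|p_t\|^2+\chi b_t\|p_t\|+\alpha L\big((1+\delta)^2\|p_t\|^2+\chi^2b_t^2\big)\Big].$$
Use $\chi b_t\|p_t\|\le\frac\delta2\|p_t\|^2+\frac{\chi^2b_t^2}{2\delta}$ and $\alpha L\le\delta/160$. The bracket is then at most $-(1-2\delta)\|p_t\|^2+\chi^2b_t^2/\delta$. Since $\vartheta\le\vartheta_t\le1$, (14) follows. $\square$

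### Proof of Lemma 3.3

By (15), $f(\bar x^t)\le V_0$, which gives boundedness for coercive $f$.

If $x^*$ is a limit point, then $V_t$ decreases to $f(x^*)$. Hence $\nabla f(\bar x^t)\to0$, and every limit point is critical. By (12), the increments of $\bar x^t$ tend to zero.

Now let $x^*$ be nondegenerate. For some $r>0$, there is no other critical point within distance $2r$ of $x^*$. If $\bar x^t$ left the ball of radius $r$ infinitely often, it would visit the shell $r\le\|x-x^*\|\le2r$ infinitely often and have a limit point there. This is impossible, so $\bar x^t\to x^*$.

Let $H$ be the derivative of $\nabla f$ at $x^*$. As $h\to0$,
$$\|\nabla f(x^*+h)\|^2=\|Hh\|^2+o(\|h\|^2),\qquad2\big(f(x^*+h)-f(x^*)\big)\le\frac{\|Hh\|^2}{\mu(x^*)}+o(\|h\|^2).$$
For any $\mu\in(0,\mu(x^*))$, we thus have $\|\nabla f\|^2\ge2\mu(f-f(x^*))$ near $x^*$. Put $\sigma=1-2\gamma\mu$. Since $\mu\le L$, we have $\sigma>\zeta^2$. For large $t$, (14) gives
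$$f(\bar x^{t+1})-f(x^*)\le\sigma\big(f(\bar x^t)-f(x^*)\big)+U\zeta^{2t}.$$
Therefore
$$\gamma\|\nabla f(\bar x^t)\|^2\le V_t-f(x^*)=O(\sigma^t),$$
and $A_t=O(\sigma^{t/2})$. Summing the increments in (12) gives $\|x_i^t-x^*\|=O(\sigma^{t/2})$. Since $\sqrt\sigma\le1-\gamma\mu$, letting $\mu\uparrow\mu(x^*)$ proves (16). $\square$

### Proof of Lemma 3.4

Let $(\mathbf x^t,\mathbf g^t,\mathbf u^t)$ be the difference of the two runs. Then
$$h^0=a-a',\qquad\tilde{\mathbf x}^0=0,\qquad|\mathbf g^0|_1\le L\|h^0\|,\qquad|\mathbf u^t|_1\le L|\mathbf x^t|_\infty.$$
Assume inductively that $|\mathbf g^s|_1\le26\tau L\|h^s\|$ for $s<t$. By (8) and (7),
$$\|h^{s+1}-h^s\|\le26\tau L\alpha\|h^s\|\le\frac{\|h^s\|}{4\tau}.\tag{26}$$
In particular, $\|h^{s+1}\|\ge\omega\|h^s\|\ge\lambda\|h^s\|$. For $r\le t$, (9) and (23) give
$$|\tilde{\mathbf x}^r|_\infty\le156\tau^2L\alpha\|h^r\|\le\|h^r\|.$$
Hence $|\mathbf u^r|_1\le2L\|h^r\|$, and $|\mathbf u^{s+1}-\mathbf u^s|_1\le4L\lambda^{s-t}\|h^t\|$ for $s<t$. By (10) and (23),
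$$|\mathbf g^t|_1\le(2+4+24\tau)L\|h^t\|\le26\tau L\|h^t\|.$$
This closes the induction and proves (17).

The map $a\mapsto\bar x^0(a)$ is a translation. Suppose that $a\mapsto\bar x^t(a)$ is bijective. By (26), the map $\bar x^t(a)\mapsto\bar x^{t+1}(a)$ is the identity plus a contraction of $\mathbb R^m$, so it is bijective by Banach's fixed point theorem. The Lipschitz bound on the inverse follows from $\|h^t\|\ge\omega^t\|a-a'\|$. $\square$

## REFERENCES

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani: Conditions for linear convergence of the gradient method for non-convex optimization. Optim. Lett. *17* (2023), 1105–1125.

[2] K. Cai and H. Ishii: Average consensus on general strongly connected digraphs. Automatica *48* (2012), 2750–2761.

[3] S. Cheng and S. Liang: Distributed optimization for multi-agent system over unbalanced graphs with linear convergence rate. Kybernetika *56* (2020), 559–577.

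[4] A. Daneshmand, G. Scutari, and V. Kungurtsev: Second-order guarantees of distributed gradient algorithms. SIAM J. Optim. *30* (2020), 3029–3068.

[5] D. Drusvyatskiy and A. S. Lewis: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. *139* (2011), 2519–2527.

[6] L. C. Evans and R. F. Gariepy: Measure Theory and Fine Properties of Functions. CRC Press, 1992.

[7] C. Foias, G. R. Sell, and R. Temam: Inertial manifolds for nonlinear evolutionary equations. J. Differential Equations *73* (1988), 309–353.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht: First-order methods almost always avoid strict saddle points. Math. Program. *176* (2019), 311–337.

[9] L. Liang, G. Luo, and K. Yuan: On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075 (2025).

[10] S. Liang, L. Wang, and G. Yin: Exponential convergence of distributed primal-dual convex optimization algorithm without strong convexity. Automatica *105* (2019), 298–306.

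[11] Y. Ma, X. Wang, W. Yao, and J. Zhang: FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs. arXiv:2605.06328 (2026).

[12] A. Nedić, D. T. A. Nguyen, and D. T. Nguyen: AB/Push-Pull method for distributed optimization in time-varying directed networks. Optim. Methods Softw. *40* (2025). arXiv:2209.06974.

[13] A. Nedić, A. Olshevsky, and W. Shi: Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. *27* (2017), 2597–2633.

[14] Y. Nesterov: Introductory Lectures on Convex Optimization. Kluwer, 2004.

[15] S. Pu, W. Shi, J. Xu, and A. Nedić: Push-Pull gradient methods for distributed optimization in networks. IEEE Trans. Automat. Control *66* (2021), 1–16.

[16] G. Qu and N. Li: Harnessing smoothness to accelerate distributed optimization. IEEE Trans. Control Netw. Syst. *5* (2018), 1245–1260.

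[17] F. Saadatniaki, R. Xin, and U. A. Khan: Decentralized optimization over time-varying directed graphs with row and column-stochastic matrices. IEEE Trans. Automat. Control *65* (2020), 4769–4780.

[18] E. Seneta: Non-negative Matrices and Markov Chains. Second edition. Springer, 1981.

[19] Z. Song, L. Shi, S. Pu, and M. Yan: Provably accelerated decentralized gradient method over unbalanced directed graphs. arXiv:2107.12065 (2021).

[20] R. Xin and U. A. Khan: A linear algorithm for optimization over directed graphs with geometric convergence. IEEE Control Syst. Lett. *2* (2018), 315–320.

[21] J. Zhang and K. You: Fully asynchronous distributed optimization with linear convergence in directed networks. arXiv:1901.08215 (2019).
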